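\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf Throughput optimality and its price in multi-commodity\\
dynamical flow networks under local aggregate feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns multi-commodity dynamical flow networks in which routing is a static function of the total densities on adjacent links, the composition of the traffic being unobserved. We construct a single monotone policy of this kind that, on every network with infinite buffers, keeps all trajectories bounded whenever the inflows are strictly feasible. We then determine two worst-case limits of all static policies with this information on networks with $n$ links. First, the fraction of the capacity region on which a globally asymptotically stable equilibrium can be guaranteed for positive inflows is $\Theta(1/n)$. Second, if downstream densities are read with a bounded relative error, the storage needed to serve a fraction $\alpha$ of the region is doubly exponential in $\alpha n$, up to a logarithmic factor in the top exponent, for capacities in $[1,2^n]$ and at most $2^n$ commodities. With exact readings, admission control and an empty initial state, a variant of the policy fits in any given finite buffers and nearly attains the maximum concurrent flow in overload. The boundedness proofs rest on a one-sided $l_1$-comparison with linear compartmental systems.
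\end{abstract}

\section{Introduction}

Infrastructure networks carry traffic with many origins and destinations, but their sensors seldom tell these apart. A road detector reports how many vehicles occupy a link, and not where they are going. It is therefore of basic interest to know how much of the capacity of a network can be used by controllers that see nothing but the total congestion next to them.

For a single commodity, Como, Lovisari and Savla~\cite{CLS} showed that nothing is lost. Under their strongly monotone distributed routing policies, the network has a globally asymptotically stable equilibrium as soon as the inflows satisfy every cut constraint strictly. They proposed as future work the case of several commodities observed only through their aggregates. That case is harder for two reasons. The closed loop no longer preserves order, since commodities compete for capacity. Moreover, a node with two outgoing links sees two numbers, while it may have to make a different decision for each of a large number of commodities, on account of bottlenecks that it does not see.

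In this paper, we determine what static feedback can achieve in that setting. Our first result is that throughput optimality survives, even within the monotone class. We give one explicit policy that keeps the densities bounded for all strictly feasible inflows, on every network with infinite buffers, cyclic or not. It is not tuned to the topology or to the inflows, and the capacities enter only through the saturation of each link. Our second result is that global asymptotic stability does not survive. There are networks with $n$ links on which no static policy with local aggregate feedback, monotone or not, provides it on more than a fraction $12/(n-2)$ of the capacity region. Fixed routing already provides it, for positive inflows, on any fraction below $1/n$. Our third result identifies the price of throughput when measurements have a bounded relative error. Under a normalization stated in Sec.~\ref{sec:storage}, the worst-case storage $M$ needed to serve a fraction $\alpha$ of the region satisfies $\log\log M\approx\alpha n$, up to a logarithmic factor. Thus the policy that we construct shows what is possible in principle, and very large densities are unavoidable in the worst case for every static policy with such measurements.

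The construction exploits the fact that monotonicity places no restriction on how flow is split when the downstream densities grow together. We assign a routing table to each of a sequence of density ranges, so that growing congestion tries out one table after another. Searching through a dense family of controllers is the idea behind universal adaptive stabilization, due to M{\aa}rtensson~\cite{Martensson}; see also~\cite{FuBarmish}. There, one controller with memory conducts the search. Here there is neither memory nor a common signal, and different parts of the network generally use different tables at the same time. The main point of the proof is that monotonicity makes agreement unnecessary: a feasible table stops the growth of congestion even while the less congested links follow other tables (Lemma~\ref{lem:comparison}). The argument is a one-sided version of the $l_1$-contraction principle of~\cite{CLS}, applied to one commodity at a time.

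The closest earlier work is that of Nilsson, Como and Lovisari~\cite{NCL}, who studied commodities reacting to local aggregate densities on acyclic networks. They gave a sufficient condition for stability and showed that equilibria can be arbitrarily fragile. Sipione and Como~\cite{SC} proved local stability of free-flow equilibria for fixed turning ratios, and~\cite{SCN} treats multi-commodity traffic assignment by convex optimization. Back-pressure routing~\cite{TE} attains the whole capacity region, but it observes one queue for each commodity; variants such as~\cite{ABJSS} keep these queues as counters. Throughput optimality without per-commodity information is known when the routing is given and only service is to be allocated~\cite{Bramson,JJS,NC}. In our problem the routing itself has to be found. Finally, our lower bounds adapt the network that Azar et al.~\cite{Azar} used against oblivious routing, and combine it with a fixed-point argument and with a counting argument in order to handle feedback.

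Sec.~\ref{sec:example} illustrates the difficulty on a small network. Sec.~\ref{sec:model} introduces the model and the policies. The results are stated in Sec.~\ref{sec:results} and proved in Sec.~\ref{sec:proofs}, and Sec.~\ref{sec:conclusion} lists some open questions.

The following notation is used throughout. A network $\G=(\V,\E,C)$ is a finite directed multi-graph without self-loops, with capacities $C_e\in(0,+\infty)$. Link $e$ goes from node $\sigma_e$ to node $\tau_e$. Vectors are compared entry by entry, $x^+:=\max\{x,0\}$, $\one\{\cdot\}$ is an indicator, and $\log$ is the natural logarithm.

\section{A motivating example}
\label{sec:example}

Two commodities, $A$ and $B$, enter at a common origin, each at unit rate. Two links of capacity $2$, numbered $1$ and $2$, leave the origin. Each is followed by one exit link reserved to $A$ and one reserved to $B$. The exit of $A$ after link $1$ and the exit of $B$ after link $2$ have capacity $1$. The other two exits have capacity $\eps\in(0,1/2)$. The inflows can be routed with every link strictly below capacity.

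Let $r^A(\rho_1,\rho_2)$ and $r^B(\rho_1,\rho_2)$ be the fractions of the two commodities that the origin sends to link $1$, as functions of the total densities on links $1$ and $2$. If $r^A\le r^B$ everywhere, then flow is committed to the two narrow exits at rate $(1-r^A)+r^B\ge1>2\eps$, and the densities diverge. In particular, any single-commodity policy applied to the aggregate fails. If the wide and narrow exits are interchanged, then every policy with $r^A\ge r^B$ fails. Hence a policy that works for both sets of capacities must make $r^A-r^B$ change sign. With $K$ commodities there are $2^K$ such arrangements of the exits, and the origin still sees two numbers.

Monotonicity leaves room for this. Consider the rule
$$
r^k(\rho_1,\rho_2)=\frac{\gamma_1^k(\rho_1)}{\gamma_1^k(\rho_1)+\gamma_2^k(\rho_2)}\,,
$$
with positive nonincreasing functions $\gamma^k_j$. It always shifts flow away from a link whose density grows. Yet the ratio of two nonincreasing functions can oscillate at will, so every combination of splits can occur along the diagonal $\rho_1=\rho_2$. The difficulty is that nothing keeps the state near the diagonal, let alone the states at different nodes near each other.

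\section{Multi-commodity dynamical flow networks with aggregate feedback}
\label{sec:model}

A network $\G$ is shared by a finite set $\K$ of commodities. Commodity $k$ has an origin $o_k$, a set of destinations $\D^k\not\ni o_k$, and a nonempty set $\E^k\subseteq\E$ of links that it may use. We write $\E^k_v:=\{j\in\E^k:\sigma_j=v\}$, and let $\V^k$ be the set of nodes with $\E^k_v\neq\emptyset$. The following is a standing assumption.

\begin{assumption}
\label{ass:conn}
For each $k$, every link of $\E^k$ lies on a walk in $\E^k$ from $o_k$ to $\D^k$, and no link of $\E^k$ leaves $\D^k$.
\end{assumption}

Quantities indexed by a link $e$ and a commodity $k$ are defined only for $e\in\E^k$, and sums are restricted accordingly. A \emph{unit flow} of commodity $k$ is a vector $\phi^k\in\RR_+^{\E^k}$ such that
$$
\sum_{j:\sigma_j=v}\phi_j^k=\one\{v=o_k\}+\sum_{e:\tau_e=v}\phi^k_e\,,\qquad v\in\V^k .
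$$
The \emph{capacity region} $\Lambda$ is the set of inflow vectors $\lambda\in\RR_+^{\K}$ for which there are unit flows with $\sum_k\lambda_k\phi^k_e\le C_e$ for all $e$. These conditions are linear in the variables $\lambda_k$ and $\lambda_k\phi^k_e$, so $\Lambda$ is a compact convex polytope. We call $\lambda$ \emph{strictly feasible} if $\lambda\in\alpha\Lambda$ for some $\alpha\in(0,1)$.

The state $\rho$ consists of the densities $\rho_e^k\ge0$, and $\rho_e:=\sum_k\rho^k_e$ is the \emph{aggregate density} of link $e$. Buffers are infinite, except in Sec.~\ref{sec:overload}. Node $v$ receives a reading $\hat\rho_j$ of the aggregate density of each outgoing link, and we put $\hat\rho^v:=(\hat\rho_j:\sigma_j=v)$. The symbol $\star$ stands for the external world.

\begin{definition}
\label{def:policy}
A \emph{distributed routing policy with aggregate feedback}, or \emph{policy} for short, consists of the following nonnegative, locally Lipschitz functions for each $k\in\K$:
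\begin{itemize}
\item fractions $r^k_j(\hat\rho^{o_k})$, $j\in\E^k_{o_k}$, whose sum is $1$;
\item rates $u^k_{e\to j}(\rho_e,\hat\rho^{\tau_e})$, $e\in\E^k$, where $j\in\E^k_{\tau_e}$, or $j=\star$ if $\tau_e\in\D^k$, whose sum $u_e^k:=\sum_ju^k_{e\to j}$ satisfies $\rho_eu^k_e\le C_e$.
\end{itemize}
\end{definition}

With $r^k_j:=0$ for $\sigma_j\ne o_k$, the dynamics are
\begin{equation}
\label{eq:system}
\dot\rho_j^k=\lambda_kr^k_j+\sum_{e:\tau_e=\sigma_j}\rho_e^k\,u^k_{e\to j}-\rho^k_j\,u^k_j\,.
\end{equation}
Thus particles know their own commodity, but the rate at which they move depends on local aggregates only. The total outflow $\sum_k\rho_e^ku_e^k$ of link $e$ is at most $C_e$, whatever its composition.

For $\theta\ge1$, a \emph{$\theta$-trajectory} is a nonnegative, locally absolutely continuous solution of \eqref{eq:system} for some measurable readings $\hat\rho_j(t)\ge0$ such that
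\begin{equation}
\label{eq:noise}
\frac1\theta\le\frac{1+\hat\rho_j(t)}{1+\rho_j(t)}\le\theta\,,\qquad j\in\E,\ t\ge0 .
\end{equation}
The case $\theta=1$ is that of exact readings, in which each initial state has a unique trajectory, defined for all $t\ge0$. For bounded inflows the densities move at bounded speed, so \eqref{eq:noise} also covers bounded measurement delays.

The next definition imposes the monotonicity conditions of~\cite[Def.~2]{CLS} on each commodity.

\begin{definition}
A policy is \emph{monotone} if $r^k_j$ and $\rho_eu^k_{e\to j}$ are nondecreasing in all their arguments other than $\hat\rho_j$, and $\rho_eu_e^k$ is nonincreasing in $\hat\rho^{\tau_e}$.
\end{definition}

We shall use policies of a simple form. Let $\gamma_j^k:\RR_+\to(0,+\infty)$ be nonincreasing and locally Lipschitz, and let $\gamma^k_\star=\gamma_\star$ be a positive constant. Put $\Gamma^k_v:=\sum_{j\in\E^k_v}\gamma^k_j(\hat\rho_j)$ for $v\in\V^k$, and $\Gamma^k_v:=\gamma_\star$ for $v\in\D^k$. The associated \emph{pull policy} is
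\begin{equation}
\label{eq:pull}
r^k_j=\frac{\gamma^k_j}{\Gamma^k_{o_k}}\,,\qquad
u^k_{e\to j}=\frac{\gamma^k_j}{\Gamma^k_{\tau_e}}\min\Big\{\Gamma^k_{\tau_e},\frac{C_e}{\rho_e}\Big\},
\end{equation}
where $\gamma_j^k$ is evaluated at $\hat\rho_j$ and $C_e/0:=+\infty$. Link $j$ draws particles at rate $\gamma_j^k$, unless the upstream link saturates. Every pull policy is monotone, because
$$
\rho_eu^k_{e\to j}=\min\Big\{\rho_e\gamma_j^k,\frac{C_e\gamma_j^k}{\Gamma^k_{\tau_e}}\Big\},\quad
\rho_eu_e^k=\min\{\rho_e\Gamma^k_{\tau_e},C_e\}.
$$

\begin{definition}
\label{def:staircase}
Let $2\le Q_1\le Q_2\le\dots$, and let weights $w^k_j(m)\in[1/Q_m,1]$ be given for $m\ge1$. Put $L_m:=(Q_1\cdots Q_m)^3$, and define the \emph{windows}
$$
W_m:=\{s\ge0:\ L_m/Q_m\le1+s\le L_mQ_m\}.
$$
The \emph{staircase policy} with these data is the pull policy with $\gamma_\star=\gamma^k_j(0)=1$,
$$
\gamma^k_j(s)=w^k_j(m)/L_m\,,\qquad s\in W_m\,,
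$$
and $\log\gamma^k_j$ interpolated linearly outside the windows.
\end{definition}

The windows are disjoint and increasing, since $L_{m+1}/Q_{m+1}=L_mQ_{m+1}^2>L_mQ_m$. The functions $\gamma^k_j$ are nonincreasing whatever the weights, since $1/L_{m+1}<1/(Q_mL_m)$.

\begin{example}[The universal policy]
\label{ex:universal}
List the rationals of $(0,1]$ by increasing denominator as $q_0,q_1,\dots$, so that $q_i\ge1/(i+1)$. Label the pairs $(j,k)$ with distinct primes, in any way. If $(j,k)$ has label $p$, set
$$
w^k_j(m):=q_{\nu_p(m)}\,,\qquad Q_m:=m+1\,,
$$
where $\nu_p(m)$ is the exponent of $p$ in $m$. We call this staircase policy the \emph{universal policy}. The function $\gamma^k_j$ depends on its label and on nothing else. By the Chinese remainder theorem, every array of rationals in $(0,1]$ equals $w(m)$ for all $m$ in some infinite arithmetic progression.
\end{example}

\section{Main results}
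\label{sec:results}

If \eqref{eq:system} has a bounded trajectory for a constant inflow $\lambda$, then the long-run outflow of each commodity $k$ is $\lambda_k$. Moreover, any limit point of the time-averaged link outflows is a feasible static flow, so $\lambda\in\Lambda$. The first theorem states that the universal policy meets this necessary condition up to its boundary. As in~\cite{NC}, stability is understood here as boundedness.

\begin{theorem}
\label{thm:main}
Consider any network and commodities under the universal policy, which is monotone. Let $\bar\lambda$ be strictly feasible and $\theta\ge1$. Then every $\theta$-trajectory with inflow $\bar\lambda$ is bounded.

More generally, there is a constant $c$, depending only on the network, the commodities, the labels, $\bar\lambda$ and $\theta$, with the following property. If locally integrable inflows $\lambda_k(t)\ge0$ satisfy
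\begin{equation}
\label{eq:burst}
\int_s^t(\lambda_k(t')-\bar\lambda_k)\,\de t'\le\beta\,,\qquad 0\le s\le t\le T,
\end{equation}
for all $k$, then every $\theta$-trajectory satisfies
\begin{equation}
\label{eq:gain}
\rho_e(t)\le c\,X(\log X)^c\,,\qquad e\in\E,\ 0\le t\le T,
\end{equation}
where $X:=3+\|\rho(0)\|_1+\beta$.
\end{theorem}

\begin{remark}
The functions $\gamma^k_j$ do not depend on the capacities. Hence, after a reduction of the capacities, the same policy continues to deliver all the traffic as long as the inflows remain strictly feasible. In the terminology of~\cite{CLS}, the smallest perturbation that causes a loss of throughput is as large as it can be for any controller.
\end{remark}

\subsection{Global stability of equilibria}

Theorem~\ref{thm:main} does not assert convergence, and its bound depends on the initial state. The next result shows that the stronger conclusion of~\cite[Th.~1]{CLS} cannot be recovered by any choice of policy. Call a policy \emph{globally stabilizing at level $\alpha$} if, with exact readings, \eqref{eq:system} has a globally asymptotically stable equilibrium for every constant $\lambda\in\alpha\Lambda$ with positive entries. In the next two theorems, policies may be designed with full knowledge of the network, the capacities and $\alpha$, but not of $\lambda$.

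\begin{theorem}
\label{thm:gas}
\begin{enumerate}
\item[(i)] On every network with $n$ links, and for every $\alpha<1/n$, some policy with constant splitting fractions is globally stabilizing at level $\alpha$.
\item[(ii)] For every even $n\ge4$, there are an acyclic network with $n$ links and a set of commodities for which no policy is globally stabilizing at any level $\alpha>12/(n-2)$.
\end{enumerate}
\end{theorem}

Therefore, if a globally stable equilibrium is required, then in the worst case local aggregate feedback improves on fixed routing by no more than a constant factor.

\subsection{Storage requirements}
\label{sec:storage}

Given a network with its commodities, the \emph{storage} of a policy at level $\alpha$ is the supremum of $\rho_e(t)$ over all links and times, all constant $\lambda\in\alpha\Lambda$, and all $\theta$-trajectories with $\rho(0)=\zero$. Take the infimum of this quantity over all policies. Let $M_\theta(n,\alpha)$ be the supremum of the result over all networks with at most $n$ links, at most $2^n$ commodities, and capacities in $[1,2^n]$.

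\begin{theorem}
\label{thm:storage}
For every $\theta>1$ there is a constant $c$ such that, for all $n\ge4$ and $\alpha\in(0,1)$,
\begin{align*}
\frac{\alpha n}{192}-c&\le\log\log\big(3+M_\theta(n,\alpha)\big)\\
&\le(54\,\alpha n+c)\log\frac{8n}{1-\alpha}\,.
\end{align*}
The upper bound is attained by staircase policies, hence by monotone ones. The lower bound holds on acyclic networks with at most $n^2/4$ commodities and capacities in $[1,n/2]$.
\end{theorem}

In particular, with storage $2^{n^{O(1)}}$ one can guarantee only a fraction $O((\log n)/n)$ of the capacity region, however small the measurement error $\theta-1>0$ is fixed.

\begin{remark}
\label{rem:exact}
The networks of the lower bound also restrict policies with exact readings, as shown in Sec.~\ref{sec:proofstorage}. If the fractions $r^k_j$ are $\ell$-Lipschitz in the maximum norm and the storage at level $\alpha$ is $M$, then $1+20\ell M\ge e^{\alpha n/192-1}$. If they are logit rules with exponents affine in the densities, then finite storage forces $\alpha=O((\log n)/n)$, even when each commodity has its own coefficients.
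\end{remark}

\subsection{Overload behavior with finite buffer capacities}
\label{sec:overload}

With finite buffers, infeasible demand has to be turned away. An \emph{admission rule} is a nonincreasing Lipschitz function $A:\RR_+\to[0,1]$. Under such a rule, $\lambda_k$ is replaced in \eqref{eq:system} by $\lambda_kA_k(t)$, where
$$
A_k(t):=A\big(\max\{\hat\rho_j(t):j\in\E^k_{o_k}\}\big).
$$
For $\lambda\ne\zero$, let $\kappa(\lambda):=\max\{\kappa\ge0:\kappa\lambda\in\Lambda\}$ be the value of the maximum concurrent flow~\cite{SM}. No controller that keeps the densities bounded can deliver more than this fraction of the demand of every commodity.

\begin{proposition}
\label{prop:overload}
Fix a graph, its commodities, bounds $0<C_-\le C_+$, a buffer capacity $B>0$, and $\eps\in(0,1)$. There exist a pull policy and an admission rule with the following property. For all capacities in $[C_-,C_+]$ and every constant $\lambda\neq\zero$, feasible or not, the trajectory with exact readings and $\rho(0)=\zero$ satisfies
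$$
\rho_e(t)<B\,,\qquad A_k(t)\ge\min\{1,\kappa(\lambda)-\eps\}
$$
for all $e\in\E$, $k\in\K$ and $t\ge0$.
\end{proposition}

By Remark~\ref{rem:exact}, the small buffers must in general be paid for with very steep routing functions.

\section{Proofs}
\label{sec:proofs}

We first establish the comparison principle, and then prove the results in the order in which they were stated.

\subsection{An $l_1$-comparison principle for staircase policies}

A \emph{plan} is a family $\phi=(\phi^k)_{k\in\K}$ of unit flows all of whose entries are positive. Its \emph{table} is the array $R^k_j:=\phi^k_j/\sum_{i\in\E^k_{\sigma_j}}\phi^k_i$. It satisfies
\begin{equation}
\label{eq:table}
\phi_j^k=R_j^k\Big(\one\{\sigma_j=o_k\}+\sum_{e:\tau_e=\sigma_j}\phi^k_e\Big).
\end{equation}
With a table and a number $L>0$ we associate the linear system
\begin{equation}
\label{eq:linear}
\dot z^k_j=R^k_j\Big(\mu_k\one\{\sigma_j=o_k\}+\frac1L\sum_{e:\tau_e=\sigma_j}z^k_e\Big)-\frac{z^k_j}{L}
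\end{equation}
with inputs $\mu_k(t)$. By \eqref{eq:table}, for constant inputs it has the equilibrium $z^k=L\mu_k\phi^k$.

\begin{lemma}
\label{lem:comparison}
Consider a staircase policy and an index $m$ such that $w(m)$ is the table $R$ of a plan. Write $L=L_m$ and $Q=Q_m$. Let $\rho$ be a $\theta$-trajectory with inflows $\lambda_k(t)$, and let $z$ solve \eqref{eq:linear}. Assume that, on $[0,T]$ and for all $j$ and $k$,
\begin{enumerate}
\item[(a)] $\theta(1+C_j)\le Q$;
\item[(b)] $z^k_j(t)\ge\theta L/Q$ and $\sum_kz^k_j(t)<LC_j$;
\item[(c)] $\lambda_k(t)\le\mu_k(t)$ whenever some link of $\E^k_{o_k}$ has its reading in $W_m$.
\end{enumerate}
If $\rho(0)\le z(0)$, then $\rho(t)\le z(t)$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $T^*$ be the largest time in $[0,T]$ such that $\rho_j\le LC_j$ on $[0,T^*]$ for all $j$, and consider $t\le T^*$. By \eqref{eq:noise} and (a), $1+\hat\rho_j\le\theta(1+LC_j)\le LQ$, so no reading lies above $W_m$. As $\gamma_j^k$ is nonincreasing, $\gamma^k_j\ge R^k_j/L$. Hence $\Gamma^k_v\ge1/L$ for $v\in\V^k$, and the same holds at destinations, where $\Gamma_v^k=1$. Since also $C_j/\rho_j\ge1/L$, we obtain
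\begin{equation}
\label{eq:out}
u^k_j\ge1/L\qquad\text{for all }j\text{ and }k.
\end{equation}

Fix $k$, and put $x_j:=\rho^k_j-z^k_j$. If $x_j>0$, then (b) gives $1+\hat\rho_j\ge\rho_j^k/\theta\ge L/Q$. The reading of $j$ is then in $W_m$, so that $\gamma^k_j=R^k_j/L$. By \eqref{eq:pull} and (c),
\begin{equation}
\label{eq:in}
u^k_{e\to j}\le R^k_j/L\,,\qquad
\lambda_kr^k_j\le\mu_kR^k_j\one\{\sigma_j=o_k\}.
\end{equation}
Subtracting \eqref{eq:linear} from \eqref{eq:system} and using \eqref{eq:out} and \eqref{eq:in}, we find
$$
L\dot x_j\le R^k_j\sum_{e:\tau_e=\sigma_j}x_e^+-x_j^+\qquad\text{if }x_j>0 .
$$
For almost every $t$, the derivative of $x_j^+$ is $\dot x_j\one\{x_j>0\}$. Therefore
$$
L\frac{\de}{\de t}\sum_jx_j^+\le\sum_ex_e^+\sum_{j\in\E^k_{\tau_e}}R^k_j-\sum_jx_j^+\le0 .
$$
The sum $\sum_jx_j^+$ vanishes at $t=0$, so $\rho\le z$ on $[0,T^*]$. By (b), $\rho_j(T^*)<LC_j$ for all $j$, and continuity forces $T^*=T$.
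\end{proof}

The proof needs the exact value of $\gamma^k_j$ only on links where commodity $k$ exceeds the comparison solution. Any other link may be in a lower window and follow a different table. Such a link pulls harder than $R$ prescribes, and this can only relieve the links that are in excess.

\begin{lemma}
\label{lem:plan}
If $|\E|\le n$, there is a plan $\chi$ with all entries in $[1/n,2]$. If $\lambda$ is strictly feasible, there are a plan $\phi$ with rational entries and a number $\delta>0$ such that
\begin{equation}
\label{eq:slack}
\sum_k(\lambda_k+\delta)\phi^k_e<C_e\,,\qquad e\in\E .
\end{equation}
\end{lemma}

\begin{proof}
For $e\in\E^k$, concatenate a simple path in $\E^k$ from $o_k$ to $\sigma_e$, the link $e$, and a simple path in $\E^k$ from $\tau_e$ to $\D^k$. These paths exist by Assumption~\ref{ass:conn}, and the resulting walk uses no link more than twice. Let $\chi^k$ be the average over $e\in\E^k$ of the unit flows along these walks.

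For the second claim, take unit flows under which every load is strictly below capacity. The inequalities remain strict if we mix in a small multiple of $\chi$, pass to nearby rational unit flows, and choose $\delta$ small. Rational unit flows are dense, since unit flows form a rational polyhedron.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to prove \eqref{eq:gain}, since the inflow $\bar\lambda$ satisfies \eqref{eq:burst} with $\beta=0$ for all $T$. Apply Lemma~\ref{lem:plan} to $\bar\lambda$. The table $R$ of the resulting plan is rational, so $w(m)=R$ along an arithmetic progression, whose difference we call $P$. For $m$ in this progression, let $z$ solve \eqref{eq:linear} with
$$
L=L_m,\quad \mu_k(t)=\lambda_k(t)+\delta,\quad z^k(0)=L(\bar\lambda_k+\delta)\phi^k .
$$

For fixed $k$, write \eqref{eq:linear} as $\dot z^k=Hz^k/L+b\mu_k$. The matrix $H+I$ is nonnegative and column-substochastic. Its spectral radius is less than $1$, because every link leads to a destination and $R$ is positive. Hence $G(t):=e^{tH}b$ is nonnegative, decays exponentially together with its derivative, and does not depend on $m$. Since $\mu_k\ge\delta$ and $z^k(0)\ge L\delta\phi^k$, positivity of $e^{tH}$ gives
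\begin{equation}
\label{eq:zlow}
z^k(t)\ge L\delta\phi^k .
\end{equation}
For an upper bound, let $y(t):=\max_{0\le s\le t}\int_s^t(\lambda_k-\bar\lambda_k)$. This function is absolutely continuous, with $y(0)=0$, $0\le y\le\beta$ and $\dot y\ge\lambda_k-\bar\lambda_k$ almost everywhere on $[0,T]$. Integration by parts yields
\begin{align*}
z^k(t)-z^k(0)&\le\int_0^tG\Big(\frac{t-s}L\Big)\dot y(s)\,\de s\\
&=b\,y(t)+\frac1L\int_0^tG'\Big(\frac{t-s}L\Big)y(s)\,\de s .
\end{align*}
Thus, for a constant $c_0$ independent of $m$, $T$ and $\beta$,
\begin{equation}
\label{eq:zup}
z^k_j(t)\le L(\bar\lambda_k+\delta)\phi^k_j+c_0\beta .
\end{equation}

We have $Q_m\to\infty$. So, by \eqref{eq:slack}, \eqref{eq:zlow} and \eqref{eq:zup}, there are constants $m_0$ and $c_1$ such that all the hypotheses of Lemma~\ref{lem:comparison}, including $\rho(0)\le z(0)$, hold whenever $m$ is in the progression, $m\ge m_0$ and $L_m\ge c_1X$. We may take $m_0$ in the progression. For such $m$, we get $\rho_e(t)<L_mC_e$ on $[0,T]$.

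Let $m_1$ be the least integer $m\ge m_0$ with $L_m\ge c_1X$. As $L_m=((m+1)!)^3$, we have $m_1=O(\log X)$ and $L_{m_1}=O(X(m_1+1)^3)$. The progression contains some $m\in[m_1,m_1+P)$, for which $L_m\le L_{m_1}(m_1+P)^{3P}$. This proves \eqref{eq:gain}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gas}}
\label{sec:proofgas}

For $p\in(0,+\infty)^\E$, give link $e$ the length $p_e/C_e$, and let $\ell^k_p$ be the distance from $o_k$ to $\D^k$ in $\E^k$. By flow decomposition, every unit flow satisfies $\sum_e\phi_e^kp_e/C_e\ge\ell^k_p$. This gives the familiar duality bound
\begin{equation}
\label{eq:dual}
\sum_k\lambda_k\ell^k_p\le\alpha\sum_ep_e\,,\qquad\lambda\in\alpha\Lambda .
\end{equation}

\emph{Part (i).} Route each commodity along a shortest path for $p\equiv1$. By \eqref{eq:dual}, the ratios of load to capacity then sum to at most $\alpha n<1$. Since $\Lambda$ is bounded, mixing in a small multiple of $\chi$ gives one plan $\phi$ such that $y_e:=\sum_k\lambda_k\phi^k_e<C_e$ for all $e$ and all $\lambda\in\alpha\Lambda$. Let $R$ be its table, put $R^k_\star:=1$, and use the policy
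$$
r^k_j=R^k_j\,,\qquad u^k_{e\to j}=R^k_j\,C_e/(1+\rho_e).
$$

Stability follows from an entropy function of the type used by Bramson~\cite{Bramson}. Let $\lambda\in\alpha\Lambda$ have positive entries, and define
$$
y_e^k:=\lambda_k\phi^k_e,\qquad
\xi^k_e:=\frac{C_e\rho^k_e}{(1+\rho_e)y^k_e},\qquad\xi^k_\star:=1,
$$
$$
V(\rho):=\sum_e\Big[\sum_k\rho^k_e\log\xi^k_e+\log\frac{C_e}{(1+\rho_e)(C_e-y_e)}\Big].
$$
The term in brackets is $1+\rho_e$ times the relative entropy of the probability vector $(1,(\rho^k_e)_k)/(1+\rho_e)$ with respect to $(C_e-y_e,(y^k_e)_k)/C_e$. Hence $V$ is continuous, nonnegative and radially unbounded. It vanishes only at the equilibrium $\rho^k_e=y^k_e/(C_e-y_e)$, which is the only state with $\xi\equiv1$.

Put $y^k_{\star j}:=\lambda_kR_j^k$ for $j\in\E^k_{o_k}$, and $y^k_{ej}:=y^k_eR^k_j$ for each successor $j$ of $e$, including $j=\star$. By \eqref{eq:table}, these numbers form a circulation on $\E^k\cup\{\star\}$ with strongly connected support. The actual flow from $i$ to $j$ is $y^k_{ij}\xi^k_i$. All densities are positive for $t>0$, and $\partial V/\partial\rho^k_e=\log\xi^k_e$. Therefore
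$$
\dot V=\sum_{k,i,j}y^k_{ij}\xi^k_i\log\frac{\xi^k_j}{\xi^k_i}\le\sum_{k,i,j}y^k_{ij}(\xi^k_j-\xi^k_i)=0,
$$
with equality only if $\xi\equiv1$. So $V$ is strictly decreasing along every trajectory other than the equilibrium, which is thus globally asymptotically stable.

\emph{Part (ii).} Let $n=2d+2$, and define a network $\mc H_d$ as follows. Links $1$ and $2$, of capacity $d$, lead from a common origin to two distinct nodes. Parallel links $a_1,\dots,a_d$ join the head of link $1$ to a common destination, and parallel links $b_1,\dots,b_d$ join the head of link $2$ to it. These $2d$ links have unit capacity. The commodities are the pairs $(i,j)\in\{1,\dots,d\}^2$, and commodity $(i,j)$ may use the links $1,2,a_i,b_j$. A policy determines a continuous map $x:\RR_+^2\to[0,1]^{d\times d}$, where $x_{ij}(\hat\rho_1,\hat\rho_2)$ is the fraction of commodity $(i,j)$ sent to link $1$.

A \emph{star} $S$ is a set of commodities lying in a specified row $i$ or in a specified column $j$. Its \emph{center} is $a_i$ or $b_j$, respectively. We put
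$$
h_S(x):=\sum_{(i,j)\in S}x_{ij}\quad\text{or}\quad h_S(x):=\sum_{(i,j)\in S}(1-x_{ij}),
$$
respectively. This is the flow committed to the center under the inflow $\one_S$. Observe that $\one_S\in\Lambda$, since the commodities of $S$ can all avoid the center by using distinct links.

Let $\mc S$ be the set of the $2d$ full rows and columns. For every $x$ we have $\sum_{S\in\mc S}h_S(x)=d^2$. Hence, for $\eta\in(0,1/2)$, the relatively open sets
$$
U_S:=\{v\in\RR^2_+:h_S(x(v))>d/2-\eta\},\qquad S\in\mc S,
$$
cover $\RR_+^2$. Let $\Delta$ be the simplex of probability vectors on $\mc S$. For $\pi\in\Delta$ define the positive inflow vector
$$
\lambda(\pi):=\alpha\sum_{S\in\mc S}\Big((1-\eta)\pi_S+\frac\eta{2d}\Big)\one_S\in\alpha\Lambda .
$$
Assume that the policy is globally stabilizing at level $\alpha$. Let $\rho^*(\pi)$ be the equilibrium, and $\Phi^t_\pi$ the semiflow, for the inflow $\lambda(\pi)$.

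We claim that $\rho^*$ is continuous. Fix $\pi_0$ and $\eps>0$, and let $\mc B_\eps$ be the set of states within distance $\eps$ of $\rho^*(\pi_0)$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so there is $T>0$ with $\Phi^t_{\pi_0}(\mc B_\eps)\subseteq\mc B_{\eps/2}$ for $t\in[T,2T]$. By continuous dependence on parameters, $\Phi^t_\pi(\mc B_\eps)\subseteq\mc B_\eps$ for these $t$ and all $\pi$ near $\pi_0$. By iteration this holds for all $t\ge T$. Letting $t\to\infty$ gives $\rho^*(\pi)\in\mc B_\eps$, which proves the claim.

The map $F(\pi):=(\rho^*_1(\pi),\rho^*_2(\pi))$ is therefore continuous, and its image lies in a compact square $Z\subset\RR_+^2$. By Lebesgue's number lemma, we can triangulate $Z$ and mark each vertex with some $S\in\mc S$ so that all triangles at that vertex lie in $U_S$. For $v\in Z$, let $\Psi_S(v)$ be the sum of the barycentric coordinates of $v$ at the vertices marked $S$. Then $\Psi:Z\to\Delta$ is continuous. Since a triangle has three vertices, for each $v$ there is a star $S$ with $\Psi_S(v)\ge1/3$ and $v\in U_S$.

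By Brouwer's theorem, $\Psi\circ F$ has a fixed point $\pi$. Hence there is $S$ with $\pi_S\ge1/3$ and $F(\pi)\in U_S$. At the equilibrium $\rho^*(\pi)$, all the flow committed to the center of $S$ passes through that link, which has unit capacity. Thus
$$
\frac{\alpha(1-\eta)}3\Big(\frac d2-\eta\Big)\le1 .
$$
Letting $\eta\to0$ gives $\alpha\le6/d=12/(n-2)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:storage}}
\label{sec:proofstorage}

The proof has three steps. Lemma~\ref{lem:many} shows that the origin of $\mc H_d$ must be able to produce a number of different splits that is exponential in $\alpha n$. Lemma~\ref{lem:few} shows that about as many plans suffice on every network. We then convert these counts into bounds on storage.

\begin{lemma}
\label{lem:many}
Let $\alpha\in(0,1)$, and let $\mc T\subset[0,1]^{d\times d}$ be nonempty, with $|\mc T|<\exp(\alpha d/48-1/8)$. There is an inflow $\lambda\in\alpha\Lambda$ for $\mc H_d$ such that every trajectory along which the split $x$ stays within distance $1/40$ of $\mc T$, in the maximum norm, is unbounded.
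\end{lemma}

\begin{proof}
Let $g:=\lceil5/\alpha\rceil\le6/\alpha$ and $s:=\lfloor d/g\rfloor>\alpha d/6-1$. Then $1\le|\mc T|<e^{s/8}$, so $s\ge1$. Take $s$ disjoint diagonal blocks of size $g\times g$ in $\{1,\dots,d\}^2$. In block $l$, choose a star $S_l$ uniformly among the $2g$ rows and columns of the block, independently for different $l$. For fixed $x$, the variables $h_{S_l}(x)/g$ lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality~\cite{Hoeffding}, their sum is at most $s/4$ with probability at most $e^{-s/8}$. By the union bound, the stars can be chosen so that $\sum_lh_{S_l}(x)>gs/4$ for all $x\in\mc T$. Then $\sum_lh_{S_l}(x)>9gs/40$ within distance $1/40$ of $\mc T$.

Let $\lambda:=\alpha\sum_l\one_{S_l}$. Routing each star away from its center uses distinct unit-capacity links, and puts at most $\alpha d$ on each of the links $1$ and $2$. Hence $\lambda\in\alpha\Lambda$. Consider the mass of the commodities of $S_l$ located on the center of $S_l$ or on the link preceding it. It grows at rate at least $\alpha h_{S_l}(x)-1$. The sum of these masses thus grows at rate at least $9\alpha gs/40-s\ge s/8$.
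\end{proof}

\begin{lemma}
\label{lem:few}
Consider a network with at most $n$ links, at most $2^n$ commodities, and capacities in $[1,2^n]$. Let $\alpha\in(0,1)$, $\eps:=(1-\alpha)/8$ and $\delta:=\eps4^{-n}$. There is a list of at most $(n/\eps)^{54\alpha n}$ plans, with entries in $[\delta/n,2]$, such that every $\lambda\in\alpha\Lambda$ satisfies \eqref{eq:slack} for some plan in the list.
\end{lemma}

\begin{proof}
We describe routings by link prices, and show that only $O(\alpha n)$ prices need to differ from $1$.

Put $q:=n/\eps$. For $p\in[1,q]^\E$, let commodity $k$ choose a simple path $\omega$ in $\E^k$ from $o_k$ to $\D^k$ with probability proportional to $\ell_p(\omega)^{-q}$, where $\ell_p(\omega):=\sum_{e\in\omega}p_e/C_e$. Let $\phi^k(p)$ be the resulting unit flow. There are at most $2^n$ such paths, so Jensen's inequality bounds the expected length by
$$
\big(\mathbb E\,\ell_p(\omega)^q\big)^{1/q}\le\Big(\frac{2^n}{\sum_\omega\ell_p(\omega)^{-q}}\Big)^{1/q}\le2^\eps\ell^k_p\le(1+\eps)\ell^k_p .
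$$
Fix $\lambda\in\alpha\Lambda$. Put $v_e(p):=\sum_k\lambda_k\phi^k_e(p)/C_e$ and $\alpha':=(1+\eps)\alpha\le\alpha+\eps$. By \eqref{eq:dual},
\begin{equation}
\label{eq:weighted}
\sum_ep_e\big(v_e(p)-\alpha'\big)\le0 .
\end{equation}

Let $\psi:\RR_+\to[1,q]$ be continuous, equal to $1$ on $[0,\alpha+2\eps]$ and to $q$ on $[\alpha+3\eps,\infty)$. By Brouwer's theorem there is $p$ with $p_e=\psi(v_e(p))$ for all $e$. Let $\mc I:=\{e:v_e(p)>\alpha+2\eps\}$. Outside $\mc I$ we have $p_e=1$, so \eqref{eq:weighted} gives
$$
\eps\sum_{e\in\mc I}p_e\le\alpha'n<n .
$$
It follows that $p_e<q$, and hence $v_e(p)<\alpha+3\eps$, for all $e$. It also follows that $|\mc I|\le18\alpha n$. Indeed, if $\alpha\le1/2$, then $\eps\ge1/16$ and $\alpha'\le9\alpha/8$, while otherwise $|\mc I|\le n\le2\alpha n$.

Round each $p_e$ down to a point $p'_e$ of the grid $\{1+i\eps/q:i=0,1,\dots\}$. Each weight $\ell_p(\omega)^{-q}$ is thereby multiplied by a factor in $[1,e^\eps]$, so
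$$
v_e(p')\le e^\eps(\alpha+3\eps)\le\alpha+5\eps .
$$
The grid has at most $n^2/\eps^3$ points in $[1,q]$, and at most $18\alpha n$ entries of $p'$ differ from $1$. Hence, as $\lambda$ varies, at most $(n^3/\eps^3)^{18\alpha n}$ vectors $p'$ occur.

For each of them, put the plan $\phi:=(1-\delta)\phi(p')+\delta\chi$ in the list. Its entries lie in $[\delta/n,2]$. Since $\sum_k\lambda_k\le\sum_eC_e\le n2^n$ and $C_e\ge1$,
\begin{align*}
\sum_k(\lambda_k+\delta)\phi^k_e&\le(\alpha+5\eps)C_e+2\delta(n+1)2^n\\
&\le(\alpha+7\eps)C_e<C_e .\qedhere
\end{align*}
\end{proof}

\emph{Upper bound.} Let $N$ be the length of the list in Lemma~\ref{lem:few}, and put $Q:=\theta n/\delta^2$. The tables of its plans have entries at least $\delta/(2n^2)\ge1/Q$. Let $w(1),\dots,w(N)$ be these tables, extend the sequence periodically, and take the staircase policy with $Q_m\equiv Q$. Given $\lambda\in\alpha\Lambda$, choose $m\le N$ whose plan $\phi$ satisfies \eqref{eq:slack}. Take $\mu_k=\lambda_k+\delta$ and $z^k\equiv L_m\mu_k\phi^k$. Then $z^k_j\ge L_m\delta^2/n=\theta L_m/Q$ and $\theta(1+2^n)\le Q$, so Lemma~\ref{lem:comparison} applies. The storage is therefore at most $2^nQ^{3N}$, and
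$$
\log\log(3+M_\theta)\le\log N+\log(3\log Q+n+2).
$$
This gives the upper bound, since $\log N\le54\alpha n\log(n/\eps)$ and $\log Q=\log\theta+O(n/\eps)$.

\emph{Lower bound.} Let $d:=\lfloor(n-2)/2\rfloor$, and consider a policy on $\mc H_d$ with finite storage $M$ at level $\alpha$. We generate the readings of links $1$ and $2$ as follows, leaving the others exact. Start from $\hat\rho_j=\rho_j=0$. Keep the reading at $\theta^i-1$ until $1+\rho_j$ reaches $\theta^{i-1}$ or $\theta^{i+1}$, and at that moment reset it to $\rho_j$. These readings satisfy \eqref{eq:noise}. Resets do not accumulate, because the densities have bounded speed. So this rule defines a $\theta$-trajectory from $\zero$ for every $\lambda\in\alpha\Lambda$.

Along all these trajectories, the two readings are of the form $\theta^i-1$ with $i\ge0$, and do not exceed $M$. The origin therefore uses a set $\mc T$ of at most $(1+\log_\theta(1+M))^2$ splits. By Lemma~\ref{lem:many},
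$$
1+\log_\theta(1+M)\ge\exp(\alpha d/96-1/16).
$$
As $d\ge(n-3)/2$, the lower bound follows.\hfill$\square$

\smallskip
Remark~\ref{rem:exact} follows from Lemma~\ref{lem:many} in the same way. If $x$ is $\ell$-Lipschitz, cover $[0,M]^2$ by at most $(1+20\ell M)^2$ squares of side $1/(20\ell)$, and let $\mc T$ consist of the values of $x$ at their centers. If each $x_{ij}$ is a logistic function of an affine form, draw the lines on which a nonconstant $x_{ij}$ is a multiple of $1/40$. These $O(d^2)$ lines divide the plane into $O(d^4)$ faces of all dimensions, and we let $\mc T$ contain one value of $x$ from each face.

\subsection{Proof of Proposition~\ref{prop:overload}}

Write $\Lambda(C)$ for the capacity region with capacities $C$. The set of pairs $(\lambda',C)$ with $C\in[C_-,C_+]^\E$ and $\lambda'\in(1-\eps/4)\Lambda(C)$ is compact, and \eqref{eq:slack} is an open condition on such pairs. By Lemma~\ref{lem:plan}, there are a number $\delta>0$ and finitely many plans, say $N$, such that each pair satisfies \eqref{eq:slack} for one of them. Choose $Q\ge2+C_+$ so large that $R^k_j\ge1/Q$ and $\delta\phi^k_j\ge1/Q$ for all these plans.

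Take the staircase policy with $Q_m\equiv Q$ whose weights run periodically through the $N$ tables. Let $J:=\lceil2/\eps\rceil$. Choose $A$ equal to $1-i/J$ on the windows $W_{iN+1},\dots,W_{(i+1)N}$, for $i=0,\dots,J$.

Given $\lambda$ and $C$, let $\kappa'$ be the largest of the numbers $1-i/J$ that does not exceed $(1-\eps/4)\kappa(\lambda)$. There is $m\le N(J+1)$ such that $A=\kappa'$ on $W_m$ and the plan $\phi$ of that window satisfies \eqref{eq:slack} for $\kappa'\lambda$. Apply Lemma~\ref{lem:comparison} with $\theta=1$, inflows $\lambda_kA_k(t)$, inputs $\mu_k=\kappa'\lambda_k+\delta$, and $z^k\equiv L_m\mu_k\phi^k$. Hypothesis (c) holds because $A$ is nonincreasing. We obtain $\rho_e(t)<L_mC_e$ for all $t$. No reading ever lies above $W_m$, and so $A_k(t)\ge\kappa'$. If $\kappa'<1$, then $\kappa(\lambda)<4/3$, and
$$
\kappa'\ge(1-\eps/4)\kappa(\lambda)-1/J\ge\kappa(\lambda)-\eps .
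$$

It remains to rescale. Choose $\eta>0$ with $\eta L_{N(J+1)}C_+\le B$. Replace $\gamma^k_j(s)$, $\gamma_\star$ and $A(s)$ by $\gamma^k_j(s/\eta)/\eta$, $1/\eta$ and $A(s/\eta)$. By \eqref{eq:pull}, the trajectory of the new system from $\zero$ is $\eta\rho(t/\eta)$, which has both the required properties.\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

For one commodity, monotone distributed routing provides maximal throughput and a globally stable equilibrium together. For many commodities observed in aggregate, these two properties come apart. Maximal throughput remains attainable by a monotone policy that knows nothing about the network. Global stability can be guaranteed only on a fraction of order $1/n$ of the capacity region, and with inexact readings any fixed fraction requires doubly exponential storage in the worst case.

Both limitations concern policies without memory on worst-case directed networks. It would be useful to know how much controller memory removes them, and how far they are relaxed on two-way or planar networks. For Lipschitz policies with exact readings, we have proved only a singly exponential lower bound on storage, and the correct order remains open.

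\end{document}
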